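\documentclass[reprint,amsmath,amssymb,aps,prl]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{Optimal Forgetting Curves for Bump Codes in Discrete-Time Poisson Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A bump of persistent activity stores an angle until noise displaces it. Simulations of rings of $N$ neurons, optimized over interaction width, have suggested a least diffusivity of order $\ln N/N^2$. We optimize over all update rules, for Poisson neurons whose rates are set by the spike counts of the preceding time bin and whose mean count per bin is at most a fixed $\mu$. For rotation-symmetric networks we bound the memory error from below by the true decoding error of the bump, threshold errors included. When activity is single-peaked, the least diffusivity is asymptotically $\pi^2/[2N^2\sinh^2(\mu/2)]$, and a Mexican-hat network with zero baseline firing attains it. Gaussian bumps cannot avoid the logarithm. Without symmetry, for networks that stay within bounded distance of a code with single-peaked tuning curves, the least root-mean-square error after $t\le e^N$ bins is of order $\ln(1+t)/N$. At zero baseline, one network attains this at all these delays. Any fixed positive baseline makes that impossible for a fixed readout, because the area under the inverse error on a logarithmic time axis is then $O(N)$. Up to a constant factor, every nondecreasing error curve that obeys this sum rule is achieved by some nonlinear update rule.
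\end{abstract}

\maketitle

Many models of working memory and head direction hold an angle in the position of a localized bump of persistent activity \cite{Amari,Zhang,Compte}. Spiking noise moves the bump, and this motion has been linked to errors of recall \cite{Wimmer}. The growth of the error with the delay is the forgetting curve of the circuit. We ask for the best forgetting curves that $N$ neurons can deliver with a bump.

We divide time into bins $t=1,2,\dots$ whose length $T$ plays the role of the synaptic time constant. Let $\mu=\lambda_{max}T$, where $\lambda_{max}$ is the peak firing rate. Given the past, the spike counts $n_i(t)$ are independent, with
\begin{equation}\label{model}
\begin{gathered}
n_i(t)\sim \mathrm{Poiss}\big(\mu r_i(t)\big),\\
r(1)=f(\theta),\qquad r(t+1)=F(n(t)).
\end{gathered}
\end{equation}
The stimulus $\theta$ is uniform on the circle and the $f_i$ are the tuning curves. All rate vectors lie in $[\epsilon,1]^N$, where $\epsilon\in[0,1)$ is the baseline. Our lower bounds allow any update rule $F$, so the network is a cascade of noisy channels with arbitrary processing between them \cite{Niesen}. We call it \emph{synaptic} if $F_i(n)=1$ when $\sum_jW_{ij}n_j+b_i>0$ and $F_i(n)=\epsilon$ otherwise.

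A readout maps $n(t)$ to an estimate $\hat\theta$, and may depend on $t$ unless we call it fixed. We use the chordal error $\MSE(t)=\E|e^{i\hat\theta}-e^{i\theta}|^2$, which agrees with the squared angular error for small errors. A function on a ring or circle is \emph{single-peaked} if each superlevel set is an arc, possibly empty or full. Throughout, $\mu$ and $\epsilon$ are fixed and $N$ is large. Constants $c,C>0$ depend only on $\mu$, $\epsilon$ and a tolerance $B$ introduced below.

Burak and Fiete \cite{BF} bounded the diffusivity of a continuous attractor from below by an inverse Fisher information. Their theory describes small fluctuations, as do a rigorous mean-field analysis of wandering bumps \cite{AN} and recent work on local diffusion \cite{Mo}. When few spikes are available, however, Fisher information can be a poor guide to the error \cite{Bethge,Berens}. Kim, Fiete and Schwab \cite{KFS} balanced local errors against large threshold errors and obtained, heuristically, an optimal sensory error of order $\ln N/N^2$. In simulations they found the same scaling for the diffusivity of a ring attractor, where threshold errors appear as jumps of the bump. A separate line of work slows forgetting by pinning the bump in wells \cite{Koulakov,Kilpatrick}. Cotteret \emph{et al.} \cite{Cotteret} argued that pinning must trade resolution for stability, because a single-peaked code traces a path of length at most $2N$.

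This Letter answers three questions that these results leave open, within the model \eqref{model}. Why should memory inherit the true error of the sensory code? How slowly can a ring attractor forget? And which forgetting curves become possible once rotation symmetry is given up?

We start with symmetry. Let $S$ rotate the neurons by one site. A \emph{ring network} satisfies $F(Sn)=SF(n)$ and $f(\theta+2\pi/N)=Sf(\theta)$. For a rate vector $r$, let $Q_r$ be the law of the counts in one bin. Let $\cE(r)$ be the least chordal MSE for estimating $2\pi K/N$ from one sample of $Q_{S^Kr}$, with $K$ uniform on $\mathbb Z_N$. This sensory quantity includes threshold errors, and it takes the place of the inverse Fisher information.

\begin{theorem}\label{ineq}
Let $0\le\cE_0\le2$. Suppose that in each of the bins $1,\dots,t$ the rate vector $r$ of a ring network satisfies $\cE(r)\ge\cE_0$ with probability at least $1-\delta$. Then every readout has
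\begin{equation}\label{eqineq}
\MSE(t)\ge 2(1-\delta)\big[1-(1-\cE_0/2)^t\big].
\end{equation}
\end{theorem}

\begin{proof}
Put $m_t(n)=\E[e^{i\theta}\mathbf 1\{n(t)=n\}]$ and $c_t=\sum_n|m_t(n)|$. The best readout returns the argument of $m_t(n)$ and has error $2-2c_t$. In the same way, with $\omega=e^{2\pi i/N}$, the function $\psi_r=N^{-1}\sum_k\omega^kQ_{S^kr}$ has $\ell^1$ norm $1-\cE(r)/2$.

Symmetry gives $m_t(Sn)=\omega m_t(n)$. In the identity $m_{t+1}=\sum_nm_t(n)Q_{F(n)}$, replace $n$ by $S^kn$ and average over $k$. The result is $m_{t+1}=\sum_nm_t(n)\psi_{F(n)}$. Since $|m_t(n)|\le\Prob(n(t)=n)$,
\begin{align*}
c_{t+1}&\le c_t-\tfrac12\sum_n|m_t(n)|\,\cE(F(n))\\
&\le c_t-\tfrac12\cE_0(c_t-\delta).
\end{align*}
Averaging $m_1=\E[e^{i\theta}Q_{f(\theta)}]$ over rotations gives the same inequality for the first bin, with $c_0=1$. Hence $c_t-\delta\le(1-\delta)(1-\cE_0/2)^t$.
\end{proof}

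A ring network therefore pays the full sensory error of its bump in every bin, however its shape fluctuates. This is enough to find the least diffusivity, meaning the initial growth of the MSE per bin, together with its constant. Define
\begin{equation}\label{Dstar}
D_*=\frac{\pi^2}{2N^2\sinh^2(\mu/2)}.
\end{equation}
With $R=2\lceil5\mu^{-1}\ln N\rceil$ and $|i-j|$ the distance on the ring, consider zero biases and the Mexican hat
\begin{equation}\label{hat}
W_{ij}=\begin{cases}
1,&|i-j|\le R,\\
0,&R<|i-j|\le2R,\\
-R^2,&|i-j|>2R.
\end{cases}
\end{equation}

\begin{theorem}\label{ring}
In the following, $o(1)$ tends to zero as $N\to\infty$, uniformly in $t$ and in the network.

(a) If the rate vector of a ring network is single-peaked with probability at least $1-\delta$ in each of the bins $1,\dots,t$, then every readout has
\[
\MSE(t)\ge(2-o(1))(1-\delta)\big(1-e^{-D_*t/2}\big).
\]

(b) Let $\epsilon=0$. Start the synaptic network \eqref{hat} with the $2R+1$ neurons nearest to $\theta$ active. With probability at least $1-1/N$, its activity remains a single bump of $O(\ln N)$ neurons for $N^3$ bins. For $t\le N^3$, a fixed readout has
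\[
\MSE(t)\le\frac{\pi^2}{3N^2}+(2+o(1))\big(1-e^{-D_*t/2}\big).
\]

(c) If the bumps in (a) are Gaussian, $r_i=a\,e^{-|i-x|^2/2\sigma^2}$, then $D_*$ can be replaced there by $c\ln N/N^2$. The height $a\le1$, center $x$ and width $\sigma$ may vary freely.
\end{theorem}

\begin{proof}
(a) By Theorem \ref{ineq} and the concavity of $1-e^{-x}$, it suffices to show that $\cE(r)\ge(1-o(1))D_*$ uniformly over single-peaked $r$.

Generate the spikes as a Poisson process of intensity $\mu$ on $U_K=\{(i,u):0<u\le r_{i-K}\}$, and show the marks $u$ to the decoder. All the $U_k$ have the same area, so the posterior of $K$ is uniform on the set of consistent shifts, those $k$ for which $U_k$ contains every point. Reveal also the maximal arc $J$ of consistent shifts that contains $K$. The posterior is now uniform on $J$. If $|J|=\ell$, the least error is
\[
g(\ell)=2-\frac{2\sin(\pi\ell/N)}{\ell\sin(\pi/N)}.
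\]
This increases with $\ell$, and for fixed $\ell$ it is $(1+o(1))(\pi/N)^2(\ell^2-1)/3$.

Let $G$ count the consecutive consistent shifts $K+1,K+2,\dots$, with $G=\infty$ if $J$ is the whole ring. Otherwise $G$ is uniform on $\{0,\dots,\ell-1\}$ given $J$, and $\E[G(G+1)\mid J]=(\ell^2-1)/3$. So for every fixed $A$,
\[
\cE(r)\ge(1-o(1))\frac{\pi^2}{N^2}\,\E\min\{G(G+1),A\}.
\]
Each horizontal slice of $U_K$ is an arc, which loses at most $j$ sites when intersected with its next $j$ shifts. Thus $\Prob(G\ge j)\ge q^j$, where $q=e^{-\mu}$. A variable with exactly this tail has $\E\,G(G+1)=2q/(1-q)^2=1/[2\sinh^2(\mu/2)]$. Letting $A\to\infty$ after $N\to\infty$ proves the claim.

(b) Suppose that the active neurons form an arc of between $R+1$ and $3R+1$ sites. Call the bin good if it has at most $R^2$ spikes and no $R/2$ consecutive active neurons are silent. The total count is Poisson with mean $O(R)$, and $e^{-\mu R/2}\le N^{-5}$. So a bin fails to be good with probability at most $N^{-4}$.

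In a good bin, let $a\le b$ be the outermost neurons that spike. The neurons that receive excitation form the arc $[a-R,b+R]$. Among them, those outside $[b-2R,a+2R]$ are shut off by inhibition. The new active set is therefore an arc centered at $(a+b)/2$. It has
\[
1+\min\{2R+(b-a),\,4R-(b-a)\}
\]
sites, again between $R+1$ and $3R+1$. We use $(a+b)/2$ as the readout.

The center moves by the angle $\pi(G_--G_+)/N$, where $G_\mp$ count the silent neurons at the two ends of the old arc. In a good bin these counts are determined by two disjoint groups of $R/2$ neurons. Until the first bad bin, we can thus couple them to independent variables with tail $q^j$. For such variables the characteristic function of one step is
\[
\chi=\big|\E e^{i\pi G/N}\big|^2=\Big[1+\frac{\sin^2(\pi/2N)}{\sinh^2(\mu/2)}\Big]^{-1}\ge e^{-D_*/2}.
\]
The initial rounding error is independent of the steps and uniform on $[-\pi/N,\pi/N]$. Hence
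\[
\MSE(t)\le\frac{\pi^2}{3N^2}+2(1-\chi^t)+\frac{4t}{N^4}.
\]
For $t\le N^3$ the last term is $o(1)(1-e^{-D_*t/2})$.

(c) We show that $\cE(r)\ge c\ln N/N^2$. If $\sigma\le\ln N/(3\mu)$, then $\mu\sum_ir_i\le\mu+\ln N$. An empty bin carries no information, so $\cE(r)\ge2e^{-\mu}/N$.

Otherwise take $j=\lfloor\sqrt{\ln N}\rfloor$. The squared derivative of $e^{-y^2/4\sigma^2}$ has integral $O(1/\sigma)$, so Cauchy--Schwarz gives $\sum_i(\sqrt{r_i}-\sqrt{r_{i+j}})^2\le Cj^2/\sigma\le C$. The affinity $\sum_n\sqrt{Q_r(n)Q_{S^jr}(n)}$ is the exponential of $-\mu/2$ times this sum. The overlap of two laws is at least half their squared affinity \cite{Tsybakov}. Shifts that differ by $j$ therefore have overlap at least $c$, and $\cE(r)\ge cj^2/N^2$.
\end{proof}

The optimal bump in (b) has the logarithmic width found in Ref.~\cite{KFS}, which keeps it from falling silent. A smooth bump pays for this width with a larger local error. The network \eqref{hat} does not, because it reads only its two sharp edges, as the midrange estimator does in classical location problems \cite{IH}.

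We now drop the symmetry. Nothing then stops a network from recoding the stimulus, so we must say what it means to keep using a bump code. Fix $B\ge0$. The \emph{tube} is the set of rate vectors within $\ell^1$ distance $B$ of some point $f(\theta')$ of the coding line. A network \emph{follows a bump code} up to time $H$ if each $f_i$ is single-peaked and $r(t)$ lies in the tube with probability at least $1/2$ for each $t\le H$. We assume nothing about its behavior outside the tube.

Each $f_i$ has total variation at most $2$, so the coding line has $\ell^1$ length at most $2N$. Give each $r$ in the tube the arc-length coordinate $x(r)\in[0,2N]$ of one point of the line within distance $B$ of it. Then
\begin{equation}\label{tube}
\|r-r'\|_1\le|x(r)-x(r')|+2B.
\end{equation}

\begin{theorem}\label{log}
(a) If a network follows a bump code up to time $t\le e^N$, then every readout has $\sqrt{\MSE(t)}\ge c\ln(1+t)/N$.

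(b) For $\epsilon=0$, there is a synaptic network that follows a bump code up to time $e^N$ with $B=0$, and for which a fixed readout has $\sqrt{\MSE(t)}\le C\ln(1+t)/N$ for all $1\le t\le e^N$.
\end{theorem}

\begin{proof}
(a) Cut $[0,2N]$ into $\ell=\lceil2\mu N/\ln(1+t)\rceil$ equal pieces. Run $k=8\ell$ copies of the network, with equally spaced stimuli and a uniformly random common offset.

Two rate vectors can share the spikes of their coordinatewise minimum. Their counts are then equal with probability at least $e^{-\mu\|r-r'\|_1}$. By Eq.~\eqref{tube}, this is at least $p=e^{-2\mu B}/(1+t)$ for tube vectors in the same piece. In each bin, pair up the unmerged copies within each piece and couple each pair in this way. If a pair produces equal counts, declare it merged and give its members identical counts from then on.

Let $z_u$ be the expected number of unmerged copies after bin $u$. On average at most $k/2$ copies are outside the tube, and at most $\ell$ unmerged copies in the tube are unpaired. Hence
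\[
z_u-5k/8\le(1-p)(z_{u-1}-5k/8).
\]
Since $pt\ge c$, on average at least $ck$ copies have merged by time $t$. The members of a merged pair give the same estimate, so one of them has chordal error at least $\sin(\pi/k)$. Thus $\MSE(t)\ge c/k^2$, and $k\le CN/\ln(1+t)$.

(b) Let $M=2^K$ be the largest power of two not exceeding $N/2$, and store $x=\lfloor M\theta/2\pi\rfloor$. For $1\le j<M$, neuron $j^+$ is active when $x\ge j$ and neuron $j^-$ is active when $x<j$. All other neurons are silent. With the $-$ neurons placed before the $+$ neurons, the active ones form a sliding bump.

Let $\nu(x)$ be the number of times that $2$ divides $x$, with $\nu(0)=K$. Every nonempty interval of positions has a unique maximizer of $\nu$. The network will move to the maximizer among the positions consistent with its last spikes.

Put $u[a,b)=1+\max_{a\le y<b}\nu(y)$ if $a<b$, and $u[a,b)=0$ otherwise. With $\Lambda=(2\mu+3)N$, neuron $i^\pm$ receives the input $\pm h_i$, where
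\[
h_i=\sum_{j=0}^{M-1}\Lambda^{-u[j,i)}n_j^+-\sum_{j=1}^{M}\Lambda^{-u[i,j)}n_j^-.
\]
Here $n_0^+=n_M^-=1$ are biases.

Let $a$ be the largest $j$ with $n_j^+>0$, and $b$ the smallest $j$ with $n_j^->0$. Then $a\le x<b$. Let $x'$ maximize $\nu$ on $[a,b)$. The largest weights that contribute to the two sums are $\Lambda^{-u[a,i)}$ and $\Lambda^{-u[i,b)}$. We have $u[a,i)<u[i,b)$ if $i\le x'$, and the reverse strict inequality if $i>x'$. So the new state encodes exactly $x'$ whenever the total count, including the biases, is below $\Lambda$. By a Chernoff bound this fails with probability at most $e^{-2N}$ per bin, and at most $e^{-N}$ over the whole run. The readout is $2\pi x'/M$.

Suppose that every interval $[a,b)$ up to time $t$ has at most $2^k$ sites. Then the position never leaves a closed cell $[l2^k,(l+1)2^k]$ in which it starts. Indeed, an interval that sticks out of the cell contains an endpoint of the cell. That endpoint is the only multiple of $2^k$ in the interval, so it is $x'$.

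An interval with more than $2^k$ sites requires at least $2^{k-1}$ consecutive silent active neurons on one side of $x$. Apart from the failure above, the displacement thus exceeds $2^k$ with probability at most $2t\exp(-\mu2^{k-1})$. Summing over $k$ bounds its second moment by $C\ln^2(1+t)$.
\end{proof}

Breaking the symmetry thus replaces the factor $t$ in the MSE by $\ln^2(1+t)$. The network in (b) need not know the delay. It discards binary digits of the stimulus one after another, keeping each for about as long as any bump network could. Its weights span a range $N^{O(\ln N)}$.

Both constructions treat a single spike as certain evidence, which is possible only at zero baseline. For the sensory problem, Ref.~\cite{KFS} found that a small baseline leaves the scaling intact. The order $N^{-2}$ for rings also survives a baseline.

\begin{theorem}\label{cusp}
Let $0<\epsilon<1$ and let $N$ be even. There is a synaptic ring network that follows a bump code up to time $N^3$, with $B$ independent of $N$, and for which a fixed readout has $\MSE(t)\le Ct/N^2$ for all $t\ge1$.
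\end{theorem}

The simultaneous optimality in Theorem \ref{log}(b) does not survive. With a baseline, the different delays compete for the same neurons.

\begin{theorem}\label{sum}
Let $0<\epsilon<1$ and $H\le e^N$.

(a) Let a network follow a bump code up to time $H$. For a fixed readout, put $e(t)=\max_{t'\le t}\sqrt{\MSE(t')}$. Then
\begin{equation}\label{sumrule}
\sum_{t=1}^{H}\frac1{t\,e(t)}\le CN.
\end{equation}

(b) Conversely, let $E(t)>0$ be nondecreasing with $\sum_{t\le H}1/[tE(t)]\le N$. Then some network, not necessarily synaptic, follows a bump code with $B=0$ and has $\sqrt{\MSE(t)}\le CE(t)$ for all $t\le H$, with a fixed readout.
\end{theorem}

Theorems \ref{cusp} and \ref{sum} are proved in the Supplemental Material below. Theorem \ref{sum} identifies, up to a constant factor, all the forgetting curves that such networks can guarantee. Taking $E$ constant shows that the order $\ln(1+t)/N$ remains attainable at any one delay chosen in advance. But if $e(t)\le A\ln(1+t)/N$ for all $t\le e^N$, then Eq.~\eqref{sumrule} forces $A\ge c\ln N$.

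Area laws of other kinds are known for the memory of input sequences \cite{GHS} and of plastic synapses \cite{LG}. The idea behind Eq.~\eqref{sumrule} comes from the theory of metastability \cite{FW}. In a finite Markov chain, the product of the nonzero relaxation rates is a sum over spanning trees. Baseline spikes let every state imitate its neighbors, which suggests a tree of weight $e^{-CN}$ along the coding line. The logarithms of all the lifetimes should then add up to $O(N)$. The proof makes this precise without reducing the network to a finite chain.

Memory and representation are thus tied together exactly in a ring network, with the true decoding error as the link. Without symmetry, the limit comes from the length of the coding line, and baseline firing decides whether that length can serve all delays at once. All of this concerns one stored angle and rates determined by the preceding bin. We have not treated continuous-time synapses, and we do not know whether Theorem \ref{sum}(b) can be achieved by a synaptic network.

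\clearpage
\onecolumngrid
\begin{center}\textbf{Supplemental Material: nonzero baseline}\end{center}

\begin{proof}[Proof of Theorem \ref{sum}(a)]
We find many long-lived states at each time scale and string them along the coding line. We then show that each of them makes it more likely for the network to traverse the line. Since a probability cannot exceed one, there cannot be too many of them.

\emph{Step 1: imitation.} Let $\Prob_r$ be the law of the count sequence when $r(1)=r$, and put $\beta=\mu/\epsilon$. The likelihood ratio of $\Prob_{r'}$ to $\Prob_r$ involves only the first bin. Its second moment is $\exp[\mu\sum_i(r_i'-r_i)^2/r_i]\le e^{\beta\|r-r'\|_1}$. By Cauchy--Schwarz, every event $A$ determined by the counts satisfies $\Prob_r(A)\ge\Prob_{r'}(A)^2e^{-\beta\|r-r'\|_1}$.

Divide the tube into $M=2N+1$ cells according to $\lfloor x(r)\rfloor$, and put $p=\frac14e^{-\beta(1+2B)}$. By Eq.~\eqref{tube}, if $r$ is in cell $x$ and $r'$ is in cell $y$, then
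\begin{equation}\label{imitate}
\Prob_{r'}(A)\ge\tfrac12\quad\Longrightarrow\quad\Prob_r(A)\ge p\,e^{-\beta|x-y|}.
\end{equation}

\emph{Step 2: one time scale.} Let $\tau$ be an integer, let $L=\tau^4$, and suppose that $3L\le H$. Put $\eta=\sqrt p/4$ and $k=\lfloor\eta/e(3L)\rfloor$, and assume for now that $k\ge1$. For an offset $\theta_0$, consider the stimuli $\theta_m=\theta_0+2\pi m/k$, $m=1,\dots,k$. Label each count vector by the $m$ for which $\theta_m$ is nearest to its readout.

Let $E_m$ be the event that fewer than $L/2$ of the bins $1,\dots,2L$ have a label other than $m$. Call $r$ \emph{$m$-stable} if $\Prob_r(E_m)\ge1-p/4$. If $r$ is $m$-stable and cell $y$ contains an $m'$-stable vector with $m'\ne m$, then
\begin{equation}\label{avoid}
\Prob_r(\text{the network is in cell $y$ in one of the bins }1,\dots,L+1)\le\tfrac14.
\end{equation}
To see this, stop at the first such bin. By Eq.~\eqref{imitate}, with conditional probability at least $p$, more than half of the $L$ bins starting there have label $m'$. This violates $E_m$, which proves Eq.~\eqref{avoid}. In particular, the sets $\mathcal C_m$ of cells that contain an $m$-stable vector are disjoint.

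Call a visit to a cell \emph{recurrent} if the network returns to that cell within $\tau$ bins, and at least $\tau^3$ times within $L$ bins. Call a tube vector $r$ a \emph{witness} for $m$ if it is $m$-stable and its initial visit is recurrent with $\Prob_r$-probability at least $3/4$.

To find witnesses, draw $\theta_0$, $m$ and $u\in\{1,\dots,L\}$ uniformly. Run the network with stimulus $\theta_m$, and put $r=r(u)$. Then $r$ is in the tube with probability at least $1/2$. A wrong label requires a chordal error of at least $2/k$, so each bin up to $3L$ is mislabeled with probability at most $\eta^2/4$. The event $E_m$, started at bin $u$, thus fails with probability at most $\eta^2$. By Markov's inequality, $r$ fails to be $m$-stable with probability at most $4\eta^2/p=1/4$.

Along any trajectory, at most $L/\tau+\tau^3=2L/\tau$ of the visits to a given cell during bins $1,\dots,L$ are not recurrent. Since $\sum_m|\mathcal C_m|\le M$, bin $u$ is a nonrecurrent visit to a cell of $\mathcal C_m$ with probability at most $2M/(k\tau)$. By Markov's inequality again, $r$ is a witness for $m$ with probability at least $1/4-8M/(k\tau)$.

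So for some $\theta_0$, at least $k/4-8M/\tau$ labels have a witness. Choose one witness for each such label, and call its cell an \emph{anchor}. These anchors are distinct cells.

\emph{Step 3: links.} Fix an integer $\tau_0\ge p^{-8}$, and put $\tau_{j+1}=\tau_j^5$, $L_j=\tau_j^4$ and $h_j=\ln\tau_j$. Apply Step 2 at every level $j\ge0$ with $3L_j\le H$. This gives $a_j\le M$ anchors at level $j$, where
\begin{equation}\label{count}
a_j\ge\frac14\Big(\frac{\eta}{e(3L_j)}-1\Big)-\frac{8M}{\tau_j}.
\end{equation}
If $k=0$, take no anchors; Eq.~\eqref{count} still holds. List the anchors of all levels in the order of their cells, with repetitions if several levels use the same cell.

A \emph{link} from anchor $x$ to anchor $y$, with duration $d$ and strength $q$, is the following statement: from every rate vector in cell $x$, the network visits cell $y$ in one of the next $d$ bins with probability at least $q$. Necessarily $q\le1$. Links concatenate by the strong Markov property, with durations adding and strengths multiplying.

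Apply Eq.~\eqref{imitate} to the quick return of the witness of $y$. Consecutive anchors $x,y$ then have a link of strength $pe^{-\beta|x-y|}$ and duration $\tau_j$, where $j$ is the level of $y$. The product of all these strengths is at least
\begin{equation}\label{product}
p^{\sum_ja_j}\,e^{-2\beta N}.
\end{equation}

\emph{Step 4: strengthening a link.} Suppose that $x$ and $y$ are distinct anchors of level $j$, joined by a link of strength $q$ and duration at most $\tau_j^2$. We claim that they also have a link of strength $p\tau_jq$ and duration $2L_j$.

Drop the index $j$. Let $V$ be the event that bins $2,\dots,L+1$ contain at least $\tau^3$ visits to $x$ and none to $y$. By Eq.~\eqref{avoid}, $V$ has probability at least $1/2$ from the witness of $x$. By Eq.~\eqref{imitate}, it has probability at least $p$ from every vector in cell $x$.

Put $s_1=1$, and let $s_{l+1}$ be the first visit to $x$ at or after bin $s_l+\tau^2$. On $V$ we have $s_\tau\le L+1$. For $l\le\tau$, consider the event that $s_l\le L+1$, that $y$ has not been visited by bin $s_l$, and that $y$ is visited in the next $\tau^2$ bins. These $\tau$ events are disjoint, and each has probability at least $pq$. Each entails a visit to $y$ within $L+\tau^2\le2L$ bins. This proves the claim.

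\emph{Step 5: adding the levels.} Process the levels in increasing order. At stage $j$, the list contains the anchors of level at least $j$. Call a link between consecutive anchors \emph{eligible} if both ends have level $j$ and it passes over at most $\tau_j$ anchors removed earlier. Strengthen every eligible link by Step 4. Then remove the anchors of level $j$, concatenating links, or dropping them at the ends of the list. Removal does not decrease the product of the strengths.

Each anchor removed earlier adds at most $2L_{j-1}$ to the duration of a link that passes over it. An eligible link thus has duration at most $\tau_j+2\tau_jL_{j-1}\le\tau_j^2$, as Step 4 requires. At level $0$ its duration is $\tau_0$.

At most $jM$ anchors are removed before stage $j$. The number $b_j$ of eligible links therefore satisfies
\[
a_j\ge b_j\ge a_j-1-\sum_{i>j}a_i-\frac{jM}{\tau_j}.
\]
The product of the strengths never exceeds one. By Eq.~\eqref{product} and $h_j\ge8\ln(1/p)$,
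\[
\sum_jb_jh_j\le2\beta N+2\ln(1/p)\sum_ja_j\le2\beta N+\frac14\sum_ja_jh_j.
\]
On the other hand, $\sum_{j<i}h_j\le h_i/4$, $\sum_jh_j\le\ln H\le N$, and $\sum_j(j+1)h_j/\tau_j\le C$. So $\sum_jb_jh_j\ge\frac34\sum_ja_jh_j-CN$. Together these give $\sum_ja_jh_j\le CN$, and Eq.~\eqref{count} then gives $\sum_jh_j/e(3L_j)\le CN$.

Since $e$ is nondecreasing, the terms of Eq.~\eqref{sumrule} with $3L_j\le t<3L_{j+1}$ add up to at most $Ch_j/e(3L_j)$. The boundedly many terms with $t<3L_0$ add up to at most $CN$, by Theorem \ref{log}(a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{sum}(b)]
Put $t_{-2}=0$, $t_{-1}=1$, and $t_j=2^{2^j}$ for $j\ge0$. Use the levels $j\ge0$ with $t_{j-1}\le H$. The sum of $1/t$ over $t_{j-2}<t\le t_{j-1}$ is at least $c2^j$, so the hypothesis gives $\sum_j2^j/E(t_{j-1})\le CN$.

Let $\kappa=\mu(1-\sqrt\epsilon)^2/2$ and $g=\lceil2/\kappa\rceil$. At level $j$, place $k_j=\lfloor\eta/E(t_{j-1})\rfloor$ cuts that divide $[0,2\pi)$ into $k_j+1$ equal parts. Give each cut $g2^j$ neurons, with rate $\epsilon$ for stimuli below the cut and rate $1$ from the cut onward. For a small enough constant $\eta$, this uses at most $N$ neurons. The rest fire at baseline. All tuning curves are single-peaked.

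The code has finitely many rate vectors, each identified by its number $z$ of active neurons. Let $F$ return the most likely of them, and let the readout return any stimulus with that rate vector. The probability of a step from $z$ to $z'$ is at most the affinity of the two count laws, which is $e^{-\kappa|z-z'|}$.

One update therefore crosses $l\ge1$ or more cuts of level $j$ with probability at most $Ce^{-\kappa g2^jl}\le Ct_j^{-2l}$. The number of such cuts that it crosses has root mean square at most $C/t_j$. By Minkowski's inequality, the total number crossed in $t\le t_j$ updates has root mean square at most $C$. For $t_{j-1}\le t\le\min\{t_j,H\}$, we obtain
\[
\sqrt{\MSE(t)}\le\frac{C}{k_j+1}\le CE(t_{j-1})\le CE(t).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{cusp}]
Put $w_j=(1+|j|)^{-2/3}$ for $|j|\le N/5$, and $w_j=0$ elsewhere on the ring. Use zero biases and $W_{ij}=w_{i-j}-w_{i-j-N/2}$. The point of this kernel is that $\sum_jw_j^2$ stays bounded while $\sum_jw_j$ grows. A \emph{clean bump} has rate $1$ on half of the ring and $\epsilon$ on the other half. We encode $\theta$ by the clean bump whose center is nearest to it. The readout is the center of the clean bump nearest to $F(n(t))$ in $\ell^1$.

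Put $y_j=n_j-n_{j+N/2}$ and $\sigma_j=(r_j-r_{j+N/2})/(1-\epsilon)\in\{-1,0,1\}$. Then $\E y_j=m\sigma_j$ with $m=\mu(1-\epsilon)$. The input is $h_i=\sum_jw_{i-j}y_j$, and the next state is $\sigma_i'=\operatorname{sign}h_i$. The terms of $h_i$ are independent, $w_j\le1$, and $\sum_jw_j^2\le C$. A Chernoff bound therefore gives
\begin{equation}\label{tail}
\Prob(|h_i-\E h_i|\ge v)\le Ce^{-v}.
\end{equation}

We say that the state has \emph{edge} $[p,q)$, of width $\Delta=q-p\ge0$, if $\sigma=1$ on $[q-N/2,p)$. Width zero means a clean bump. In a clean bump, for $1\le z\le N/4+1$, the sites $p-z$ and $p-1+z$ have mean inputs $\pm m\sum_{|j|<z}w_j$. This sum lies between $cz^{1/3}$ and $6z^{1/3}$. For an edge of width $\Delta\le N/100$, the mean inputs at these sites exceed the clean values by
\begin{equation}\label{excess}
m\sum_{p\le j<q}w_{i-j}(1+\sigma_j)\ge0.
\end{equation}
The mirror statement holds at $q$. We draw three conclusions about one update from such a state.

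\emph{The edge spreads little.} Let $Z\ge0$ be the least integer with $\sigma'=1$ on $[q-N/2+Z,p-Z)$. Equations \eqref{tail} and \eqref{excess} give $\Prob(Z\ge z)\le Ce^{-cz^{1/3}}$. Take the new edge to be the shortest edge inside $[p-Z,q+Z)$, and call its width $\Delta'$.

\emph{A wide edge contracts.} By mirror symmetry we may assume that $\sum_{p\le j<q}(1+\sigma_j)\ge\Delta$. Let $\gamma=12^{-3}$. At the first $\lfloor\gamma\Delta\rfloor$ sites of the edge, the excess \eqref{excess} is at least $m\Delta^{1/3}$, and the clean input is at least $-m\Delta^{1/3}/2$. At a site $p-z$ the mean input is at least $c\max\{z,\Delta\}^{1/3}$; use the excess if $z\le\Delta$ and the clean value otherwise. So, except with probability $Ce^{-c\Delta^{1/3}}$, all these sites have $\sigma'=1$, and then $\Delta'\le\Delta-\lfloor\gamma\Delta\rfloor+Z$. Since always $\Delta'\le\Delta+2Z$,
\begin{equation}\label{drift}
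\E\Delta'\le(1-\gamma)\Delta+C_0.
\end{equation}

\emph{A narrow edge can become clean.} Suppose that $\Delta\le\Delta_0=2C_0/\gamma$. For a large constant integer $\ell\ge\Delta_0$, condition on $y_j=\lceil m\rceil$ for $p-\ell\le j<p$ and $y_j=-\lceil m\rceil$ for $p\le j<p+\ell$. This event has probability bounded below, because all rates are in $[\epsilon,1]$. The conditional means of $y$ are odd about $p-1/2$ and have magnitude at least $m$. Since $w$ is even and nonincreasing in $|j|$, the mean inputs have the clean signs and at least the clean magnitudes.

Equation \eqref{tail} still holds. So for some constant $z_0$, independent of $\ell$, the sites with $z\ge z_0$ all take the clean sign with probability at least $3/4$. At the remaining sites the conditional variance tends to zero as $\ell\to\infty$, so the same is true of them for large $\ell$. Hence $\Prob(\Delta'=0)\ge c$.

Now divide the run into excursions, each starting from a clean bump. An excursion ends at the next clean bump, or \emph{fails} as soon as the sum of its variables $Z$ exceeds $N/200$. While it runs, $\Delta\le N/100$. For a small constant $\kappa>0$, the last two conclusions give
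\[
\E\big[(1+\kappa\Delta')\mathbf 1\{\text{the excursion continues}\}\big]\le(1-c)(1+\kappa\Delta).
\]
The duration $\zeta$ of an excursion thus has a geometric tail. Let $Y$ be the sum of its variables $Z$. Minkowski's inequality gives $\|Y\|_4\le C\sum_{u\ge1}\Prob(\zeta\ge u)^{1/4}\le C$. In particular, an excursion fails with probability at most $CN^{-4}$. Before the first failure the mean width is bounded, by Eq.~\eqref{drift}, and the state is within $\ell^1$ distance $2\Delta$ of a clean bump. So the network follows a bump code up to time $N^3$ for a constant $B$.

Up to rotation, the excursions are independent and identically distributed. Reflecting one about the center of its initial bump reverses its displacement and preserves its law, its duration and whether it fails. The displacements of the excursions completed by time $t$, before any failure, therefore have vanishing cross moments. Their sum has second moment at most $t\,\E Y^2$. The unfinished excursion moves the readout by at most $C$ times the largest $Y$ among the first $t$ excursions, which also has second moment $O(t)$. Converting sites to angles and adding the failure probability gives $\MSE(t)\le Ct/N^2+Ct/N^4$.
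\end{proof}

\end{document}
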